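# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR EMPIRICAL DISTRIBUTIONS IN BIASED SAMPLING MODELS

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner (1988) gave a central limit theorem, uniform over a class of functions, for Vardi's estimator $\mathbb G_n$ of a distribution $G$ from $s$ biased samples. The samples must cover the sample space, overlap in a connected graph and have positive limiting fractions. The limiting variances must be finite, and the reweighted class must have a square-integrable envelope and obey the central limit theorem for the pooled sample.

We give a short, elementary proof. An exact identity expresses the difference between $\sqrt n(\mathbb G_n-G)$ and its linear approximation as a sum of $s$ products. In each product one factor tends to zero and the other is bounded in probability. The proof needs no convexity, Taylor expansion, Glivenko–Cantelli theorem or limit law for the estimated normalizing constants.

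*Key words and phrases.* Asymptotic linearity, biased sampling, empirical processes, Vardi's estimator.

## 1. Introduction: Biased sampling and an exact identity

*The model.* Let $G$ be an unknown probability measure on $(\mathbf X,\mathbf B)$, and write $G(f)\equiv\int f\,dG$. All functions on $\mathbf X$ are taken to be measurable. Known weights $w_1,\dots,w_s:\mathbf X\to[0,\infty)$ with $0<W_i\equiv G(w_i)<\infty$ determine the biased distributions

$$F_i(f)\equiv G(\tilde w_if),\qquad \tilde w_i\equiv w_i/W_i .$$

The data are independent observations $X_{ij}\sim F_i$, $1\le j\le n_i$, $1\le i\le s$. Put $n\equiv\sum_in_i$ and $\lambda_{ni}\equiv n_i/n$. The empirical measure of all $n$ observations is $\mathbb F_n$, and its mean is $\bar F_n\equiv\sum_i\lambda_{ni}F_i$. Throughout we keep the standing assumptions of Gill, Vardi and Wellner (1988), hereafter GVW.

**ASSUMPTION S** (Support). $\sum_iw_i(x)>0$ for every $x\in\mathbf X$.

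**ASSUMPTION C** (Connectedness). Write $i\leftrightarrow j$ when $G(w_iw_j>0)>0$, allowing $i=j$. These edges connect $\{1,\dots,s\}$.

**ASSUMPTION L** (Limiting fractions). $\lambda_{ni}\to\lambda_i>0$ for each $i$.

*The estimator.* Vardi's (1985) estimator is the probability measure $\mathbb G_n$, with $0<\mathbb W_{ni}\equiv\mathbb G_n(w_i)<\infty$, whose biased versions average to the pooled empirical measure:

$$\sum_{i=1}^s\lambda_{ni}\hat{\mathbb F}_{ni}=\mathbb F_n,\qquad \hat{\mathbb F}_{ni}(f)\equiv\frac{\mathbb G_n(w_if)}{\mathbb W_{ni}}. \tag{1.1}$$

Equivalently, $d\mathbb G_n=[\sum_i\lambda_{ni}w_i/\mathbb W_{ni}]^{-1}d\mathbb F_n$. This is the system (1.26)–(1.28) of GVW, whose last two equations force the normalizing denominator in the first to equal 1. Set

$$\mathbb Z_n\equiv\sqrt n(\mathbb G_n-G),\qquad \mathbb X_n\equiv\sqrt n(\mathbb F_n-\bar F_n),\qquad \mathbb Y_{ni}\equiv\sqrt n(\hat{\mathbb F}_{ni}-F_i).$$

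The main theorem of GVW, their Theorem 2.2, transfers a central limit theorem from $\mathbb X_n$ to $\mathbb Z_n$.

**EXAMPLE 1.1** (One sample). If $s=1$ and $f=(h-G(h))/\tilde w_1$, then $\mathbb Z_n(h)=(\mathbb W_{n1}/W_1)\,\mathbb X_n(f)$. The transfer therefore requires nothing of $\mathbb W_{n1}$ except consistency.

Our proof rests on an $s$-sample form of this observation.

**PROPOSITION 1.1** (An exact identity). *Let $\mathbb G_n$ solve (1.1) and let $G(|h|)<\infty$. Suppose that $f$ is integrable under each $F_i$ and that, at every point of $\mathbf X$,*

$$\sum_{i=1}^s\lambda_i\tilde w_i\,\big(f-F_i(f)\big)=h-G(h). \tag{1.2}$$

*Then*

$$\mathbb Z_n(h)-\mathbb X_n(f)=\sum_{i=1}^s\Big(\lambda_i\frac{\mathbb W_{ni}}{W_i}-\lambda_{ni}\Big)\,\mathbb Y_{ni}(f). \tag{1.3}$$

**PROOF.** Integrating (1.2) against $\sqrt n\,\mathbb G_n$ gives $\mathbb Z_n(h)=\sum_i\lambda_i(\mathbb W_{ni}/W_i)\mathbb Y_{ni}(f)$. By (1.1), $\mathbb X_n(f)=\sum_i\lambda_{ni}\mathbb Y_{ni}(f)$. Subtract. □

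Solving (1.2) is linear algebra in $R^s$. After that it suffices to show that $\mathbb W_{ni}\to_pW_i$ and that $\mathbb Y_{ni}$ is *bounded* in probability. No limit law has to be found for either.

*Earlier work.* GVW start from Vardi's existence theorem. They prove consistency of the $\mathbb W_{ni}$ by convexity and find their limit law by Taylor expansion. They then insert that law into a second expansion, controlled by a Glivenko–Cantelli theorem. Pollard [(1990), Section 14] reworks the theory for manageable classes. Li, Van Koten, Dinner and Thiede (2023) treat finitely many functions and dependent data through a limit theorem for roots of estimating equations. Finite-sample bounds are given by Clémençon and Laforgue (2022), under stronger assumptions, and by Micaletto (2026), for ratios of the $W_i$.

The closest predecessor in method is van der Laan (1995), to whom the idea of proving efficiency in biased sampling models from an exact identity is due. His approach calls for a Donsker condition on the influence functions as the parameter varies. In (1.3) the influence function occurs only at the true $G$.

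Other ingredients also have precedents. The left side of (1.2) is the information operator, which GVW invert in their Section 3 to obtain a lower bound. Lemma 3.2 sums the likelihood equations over a level set of the parameters, a device used for paired comparisons by Simons and Yao (1999). Lemma 3.3 is a form of the known stability of empirical processes under bounded multipliers; compare van der Vaart and Wellner [(1996), Section 2.10]. We prove it by resampling, borrowing the conditional Chebyshev step of the classical symmetrization lemma [Pollard (1984), Section II.3].

Section 2 states the results and Section 3 proves them, using none of the work just cited. Section 4 settles a routine point about the coupling that appears in the statement.

## 2. Main results: Linearization and the limit law of $\mathbb G_n$

As in Dudley and Philipp (1983), the observations are coordinates on a product space, and any further randomness lives on a separate factor. The symbols $\to_p$ and $O_p$ refer to outer probability $P^*$, so uncountable classes are allowed. We write $\|\cdot\|_{\mathbf K}$ for the supremum norm over a class $\mathbf K$.

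*Consistency.* For $\theta\in(0,\infty)^s$ let $\delta(\theta)\equiv1-\min_i\theta_i/\max_i\theta_i$.

**PROPOSITION 2.1** (Existence and consistency). *Under Assumptions S, C and L, equation (1.1) has exactly one solution with probability tending to 1. The vector $\hat\theta$ with coordinates $\hat\theta_i\equiv W_i/\mathbb W_{ni}$ satisfies*

$$\delta(\hat\theta)=O_p(n^{-1/2})\qquad\text{and}\qquad\hat\theta_i\to_p1,\quad i=1,\dots,s. \tag{2.1}$$

On the exceptional event $\mathbb G_n$ may be defined arbitrarily.

*Notation.* Regard $\lambda$ and $\tilde w$ as column vectors, and set

$$r\equiv(\lambda^T\tilde w)^{-1},\qquad \bar F\equiv\sum_i\lambda_iF_i,\qquad A\equiv G(r\tilde w\tilde w^T),\qquad M\equiv\operatorname{diag}(\lambda)^{-1}-A .$$

Thus $dG=r\,d\bar F$ and $0\le r\tilde w_i\le1/\lambda_i$. Fix any matrix $M^-$ with $MM^-M=M$. For $G$-integrable $h$ define

$$\bar h\equiv h-G(h),\qquad b(h)\equiv G(\bar hr\tilde w),\qquad a(h)^T\equiv b(h)^TM^-,$$

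$$f_h\equiv rh-G(h)\,r+a(h)^Tr\tilde w . \tag{2.2}$$

In the notation of GVW, $f_h=V(h-G(h))$. Let $\mathbf H$ be a class of real functions and let $\mathbf F\equiv\{rh:h\in\mathbf H\}$.

**ASSUMPTION I** (Integrability). $\mathbf H$ has an envelope $h_e$ with $G(h_e^2r)<\infty$, and $G(\bar h^2r)<\infty$ for each $h\in\mathbf H$.

The first clause gives $G(h_e)=\bar F(rh_e)<\infty$. Given the first clause, the second says that $G(r)<\infty$ unless $G(h)=0$ for all $h\in\mathbf H$. Let $\mathbf E\equiv\{r,r\tilde w_1,\dots,r\tilde w_s\}$, omitting $r$ when all the $G(h)$ vanish. Then $\mathbf E\subset L_2(\bar F)$. Since $|G(h)|\le G(h_e)$ and $|b_i(h)|\le2G(h_e)/\lambda_i$, formula (2.2) takes the form

$$f_h=rh+\sum_{u\in\mathbf E}c_u(h)\,u,\qquad \sup_{h\in\mathbf H}|c_u(h)|<\infty . \tag{2.3}$$

*Asymptotic distributions.* The linear approximation requires only that $\mathbb X_n$ be bounded in probability on $\mathbf F$.

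**THEOREM 2.1** (Linearization of $\mathbb Z_n$). *Suppose that Assumptions S, C, L and I hold and that $\|\mathbb X_n\|_{\mathbf F}=O_p(1)$. Then*

$$\sup_{h\in\mathbf H}|\mathbb Z_n(h)-\mathbb X_n(f_h)|\to_p0 .$$

For $\mathbf K\subset L_2(\bar F)$, consider a tight, mean zero Gaussian element $\mathbb X$ of $\ell^\infty(\mathbf K)$ with

$$\operatorname{Cov}(\mathbb X(f_1),\mathbb X(f_2))=\sum_i\lambda_i\{F_i(f_1f_2)-F_i(f_1)F_i(f_2)\}. \tag{2.4}$$

A *special construction on* $\mathbf K$ is a sequence of copies of such a process, defined jointly with the data and all denoted by $\mathbb X$, for which $\|\mathbb X_n-\mathbb X\|_{\mathbf K}\to_p0$. This is condition (2.8) of GVW.

**THEOREM 2.2** (CLT for $\mathbb Z_n$; GVW, Theorem 2.2). *Suppose that Assumptions S, C, L and I hold and that there is a special construction on $\mathbf F$. Then there is one on $\mathbf F\cup\mathbf E$, and for every such construction*

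$$\|\mathbb Z_n-\mathbb Z\|_{\mathbf H}\to_p0, \tag{2.5}$$

*where $\mathbb Z(h)\equiv\mathbb X(f_h)$ is evaluated linearly through (2.3). The process $\mathbb Z$ is Gaussian with mean zero and*

$$\operatorname{Cov}(\mathbb Z(h_1),\mathbb Z(h_2))=G(r\bar h_1\bar h_2)+b(h_1)^TM^-b(h_2). \tag{2.6}$$

Two things that GVW leave implicit have been spelled out in this statement.

**REMARK 2.1.** The second clause of Assumption I is not listed in their theorem. It is, however, exactly the condition under which their (2.17)–(2.18) define $\mathbb Z$ and the variance in (2.6) is finite. It does not follow from the other hypotheses. For example, take $\mathbf X=(0,\infty)$, $s=1$, $w_1(x)=x$, $G$ standard exponential and $\mathbf H=\{1_{[1,\infty)}\}$. Then $rh$ is bounded but $G(r\bar h^2)=\infty$.

**REMARK 2.2.** The definition of $\mathbb Z$ involves the values of $\mathbb X$ on $\mathbf E$, so the construction has to cover these finitely many functions. GVW use it there without comment. The first assertion of Theorem 2.2 shows that this places no further restriction on $\mathbf H$.

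## 3. Proofs

*Basic lemmas.* The first lemma solves (1.2).

**LEMMA 3.1.** *If $G(|h|)<\infty$, then $f=f_h$ satisfies (1.2).*

**PROOF.** From $r\,\tilde w^T\lambda=1$ we get $A\lambda=(1,\dots,1)^T$. Hence $M\lambda=0$ and

$$x^TMx=\sum_{i<j}\lambda_i\lambda_jA_{ij}\Big(\frac{x_i}{\lambda_i}-\frac{x_j}{\lambda_j}\Big)^2,\qquad x\in R^s .$$

Since $A_{ij}>0$ when $i\leftrightarrow j$, Assumption C shows that $\lambda$ spans the kernel of the symmetric matrix $M$. The range of $M$ is therefore $\lambda^\perp$.

Write $a=a(h)$ and $b=b(h)$. As $\lambda^Tb=G(\bar h)=0$, we have $b=Mx$ for some $x$, and then $a^TM=x^TMM^-M=b^T$. Now $f_h=r(\bar h+a^T\tilde w)$, so

$$F_i(f_h)=(b+Aa)_i=(Ma+Aa)_i=a_i/\lambda_i .$$

The left side of (1.2) is thus $f_h/r-a^T\tilde w=\bar h$. □

The second lemma is deterministic. For functions $p_1,\dots,p_s\ge0$ with sum 1, and for $\theta\in(0,\infty)^s$, put

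$$p_i^\theta\equiv\frac{\theta_ip_i}{\theta^Tp},\qquad \kappa(p)\equiv\min_{i\leftrightarrow j}\mathbb F_n(p_ip_j).$$

**LEMMA 3.2.** (i) *$|p_i-p_i^\theta|\le\delta(\theta)$ for each $i$.*

(ii) *There is a set $J\subset\{i:\theta_i<\max_k\theta_k\}$ such that*

$$\sum_{i\in J}\mathbb F_n(p_i-p_i^\theta)\ge\delta(\theta)\,\kappa(p)/s .$$

**PROOF.** Write $\delta=\delta(\theta)$. Both $p_i$ and $p_i^\theta$ lie in $[0,1]$, and each is at least $1-\delta$ times the other. This gives (i).

For (ii), take $J$ empty if $\delta=0$. Otherwise rescale $\theta$ so that its largest coordinate is 1. The ordered coordinates then have a gap of length at least $\delta/s$. Let $J$ index those below the gap. In

$$\sum_{i\in J}(p_i-p_i^\theta)=\sum_{i\in J}\sum_{j=1}^s\frac{(\theta_j-\theta_i)\,p_ip_j}{\theta^Tp}$$

the terms with $j\in J$ cancel by antisymmetry. Each remaining term is at least $(\delta/s)p_ip_j$, because $\theta^Tp\le1$. By Assumption C one of these terms has $i\leftrightarrow j$. Integrate against $\mathbb F_n$. □

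The third lemma provides all the uniformity that we need.

**LEMMA 3.3.** *Let $\mathbf K$ have an envelope $f_e$ with $\sigma^2\equiv\bar F_n(f_e^2)<\infty$. For every $\phi:\mathbf X\to[0,1]$ and $t>0$,*

$$P^*\Big(\sup_{f\in\mathbf K}|\mathbb X_n(\phi f)|>4t\Big)\le2P^*\big(\|\mathbb X_n\|_{\mathbf K}>t\big)+\frac{(s+1)\sigma^2}{t^2}.$$

**PROOF.** Let $Q_i(f)\equiv F_i(\phi f)/F_i(\phi)$, with $Q_i\equiv F_i$ if $F_i(\phi)=0$. Independently for each observation, replace $X_{ij}$, with probability $\phi(X_{ij})$, by a fresh draw from $Q_i$. The resulting $X'_{ij}$ has law $(1-\phi)\,dF_i+F_i(\phi)\,dQ_i=dF_i$. So the new sample has the same distribution as the old one.

Let $\mathbb X_n'$ be its empirical process, and let $E'$ and $P'$ refer to the replacements, with the data held fixed. Since $E'f(X'_{ij})$ is the value of $f-\phi f+Q_i(f)\phi$ at $X_{ij}$,

$$\mathbb X_n(\phi f)=\mathbb X_n(f)-E'\mathbb X_n'(f)+\sum_iQ_i(f)\,\xi_i, \tag{a}$$

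where $\xi_i\equiv n^{-1/2}\sum_j\{\phi(X_{ij})-F_i(\phi)\}$.

The last sum in (a) is bounded in absolute value by $R\equiv\sum_iQ_i(f_e)|\xi_i|$. We have $E\xi_i^2\le\lambda_{ni}F_i(\phi)$ and $Q_i(f_e)^2F_i(\phi)\le F_i(f_e^2)$. Hence $ER^2\le s\sigma^2$ and

$$P(R>t)\le s\sigma^2/t^2. \tag{b}$$

For every $f\in\mathbf K$, the conditional variance of $\mathbb X_n'(f)$ is at most $v\equiv n^{-1}\sum_{i,j}E'f_e^2(X_{ij}')$, and $Ev=\sigma^2$. Let $B\subset\mathbf X^n$ be a measurable cover of $\{\|\mathbb X_n\|_{\mathbf K}>t\}$. If the data are such that $|E'\mathbb X_n'(f)|>2t$ for some $f\in\mathbf K$, then Chebyshev's inequality for that $f$ gives

$$1\le P'(X'\in B)+v/t^2 .$$

The right side is a nonnegative measurable function of the data. Taking its expectation yields

$$P^*\Big(\sup_{f\in\mathbf K}|E'\mathbb X_n'(f)|>2t\Big)\le P^*\big(\|\mathbb X_n\|_{\mathbf K}>t\big)+\sigma^2/t^2. \tag{c}$$

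Combine (a), (b) and (c). □

**REMARK 3.1.** The original proof also needs a result of this kind when $\lambda_{ni}\ne\lambda_i$. Its step (k) bounds $\sup_h|\mathbb X_n(\psi rh)|$ by $\|\psi\|_\infty\sup_h|\mathbb X_n(rh)|$, which is not valid for the signed measure $\mathbb X_n$. For $\mathbf H=\{1/r\}$ the second expression is zero, while the first is $|\mathbb X_n(\psi)|$.

*Consistency proof.* From now on put

$$r_n\equiv\Big(\sum_i\lambda_{ni}\tilde w_i\Big)^{-1},\qquad p_i\equiv\lambda_{ni}\tilde w_ir_n .$$

The $p_i$ are nonrandom, depend on $n$ and sum to 1. They are the label probabilities of Geyer's (1994) reverse logistic regression. The ratio $r/r_n$ is a weighted average of the numbers $\lambda_{ni}/\lambda_i$, so it tends to 1 uniformly on $\mathbf X$. The definitions give

$$\lambda_{ni}F_i(f)=\bar F_n(p_if), \tag{3.1}$$

and, for any solution of (1.1),

$$d\mathbb G_n=\frac{r_n}{\hat\theta^Tp}\,d\mathbb F_n,\qquad \lambda_{ni}\hat{\mathbb F}_{ni}(f)=\mathbb F_n(p_i^{\hat\theta}f). \tag{3.2}$$

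**PROOF OF PROPOSITION 2.1.** By (3.2) with $f=1$, the vector $\hat\theta$ solves

$$\mathbb F_n(p_i^\theta)=\lambda_{ni},\qquad i=1,\dots,s. \tag{a}$$

Conversely, rescale any solution $\theta$ of (a) so that the measure $r_n(\theta^Tp)^{-1}d\mathbb F_n$ has mass 1. By (a), this measure gives $w_i$ the integral $W_i/\theta_i$, and so it solves (1.1). Solutions of (1.1) thus correspond to solutions of (a) up to scale.

Let $\varepsilon_n\equiv\sum_i|\mathbb F_n(p_i)-\lambda_{ni}|$. By (3.1) and Chebyshev's inequality, $\varepsilon_n=O_p(n^{-1/2})$. Since $p_i\to\lambda_ir\tilde w_i$ uniformly, the law of large numbers gives

$$\kappa(p)\to_p\min_{i\leftrightarrow j}\lambda_i\lambda_jA_{ij}>0 .$$

We may therefore work on the event $\{2s\varepsilon_n<\kappa(p)\}$. There Lemma 3.2(ii) shows that

$$\delta(\theta)\le\frac{s\varepsilon_n}{\kappa(p)}<\frac12\quad\text{if }\ \mathbb F_n(p_i^\theta)\ge\lambda_{ni}\ \text{ for all $i$ with }\theta_i<\max_k\theta_k. \tag{b}$$

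In particular $\delta(\hat\theta)=O_p(n^{-1/2})$. Because $\mathbb G_n$ has mass 1, (3.2) gives

$$\min_i\hat\theta_i\le\mathbb F_n(r_n)\le\max_i\hat\theta_i .$$

As $\mathbb F_n(r_n)\to_p\bar F(r)=1$, (2.1) follows for any solution.

For existence, let $\theta$ minimize the scale-invariant function

$$L(\theta)\equiv\mathbb F_n(\log\theta^Tp)-\sum_i\lambda_{ni}\log\theta_i$$

over the cube $[1,2]^s$. Then $\theta_i\,\partial_iL(\theta)=\mathbb F_n(p_i^\theta)-\lambda_{ni}$ is nonnegative whenever $\theta_i<2$. By (b), $\max_i\theta_i<2\min_i\theta_i$. Some multiple of $\theta$ is therefore an interior minimizer, and it solves (a).

For uniqueness, let $\theta$ and $\theta'$ solve (a). Apply Lemma 3.2(ii) to the functions $p_i^\theta$ and the vector $(\theta_i'/\theta_i)$. The left side vanishes and $\kappa(p^\theta)>0$, so $\theta'$ is a multiple of $\theta$. □

*Asymptotic normality proofs.*

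**PROOF OF THEOREM 2.1.** Let $\mathbf K\equiv\{f_h:h\in\mathbf H\}$. By (2.3), this class has an envelope $f_e\in L_2(\bar F)$. By (2.3) again, and Chebyshev's inequality for the members of $\mathbf E$, we have $\|\mathbb X_n\|_{\mathbf K}=O_p(1)$. From (3.1) and (3.2),

$$\lambda_{ni}\mathbb Y_{ni}(f)=\mathbb X_n(p_if)+\sqrt n\,\mathbb F_n\big((p_i^{\hat\theta}-p_i)f\big).$$

The first term is $O_p(1)$ uniformly over $\mathbf K$ by Lemma 3.3, whose bound does not depend on $\phi$. By Lemma 3.2(i), the second is at most $\sqrt n\,\delta(\hat\theta)\,\mathbb F_n(f_e)$ in absolute value, and this is $O_p(1)$ by (2.1). Hence $\|\mathbb Y_{ni}\|_{\mathbf K}=O_p(1)$.

By Lemma 3.1 we may take $f=f_h$ in (1.3). Using (2.1) once more,

$$\sup_{h\in\mathbf H}|\mathbb Z_n(h)-\mathbb X_n(f_h)|\le\sum_{i=1}^s\big|\lambda_i/\hat\theta_i-\lambda_{ni}\big|\;\|\mathbb Y_{ni}\|_{\mathbf K}\to_p0 .\qquad\square$$

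**PROOF OF THEOREM 2.2.** Take any special construction on $\mathbf F\cup\mathbf E$; Section 4 shows that one exists. Since $\mathbb X$ has bounded paths, $\|\mathbb X_n\|_{\mathbf F}=O_p(1)$, and Theorem 2.1 applies. By (2.3) there is a constant $C$ with

$$\sup_{h\in\mathbf H}|\mathbb X_n(f_h)-\mathbb X(f_h)|\le C\,\|\mathbb X_n-\mathbb X\|_{\mathbf F\cup\mathbf E}\to_p0 .$$

This proves (2.5). Being linear in $\mathbb X$, the process $\mathbb Z$ is Gaussian with mean zero. By (2.4) and Lemma 3.1, its covariance is

$$G\Big(f_{h_1}\sum_i\lambda_i\tilde w_i\big(f_{h_2}-F_i(f_{h_2})\big)\Big)=G(f_{h_1}\bar h_2)=G(r\bar h_1\bar h_2)+a(h_1)^Tb(h_2),$$

which is (2.6). □

**REMARK 3.2.** If $G(r)<\infty$, then $\mathbf H=\{w_1,\dots,w_s\}$ satisfies Assumption I, because each $rw_i$ is bounded. Joint asymptotic normality of the $\sqrt n(\mathbb W_{ni}-W_i)=\mathbb Z_n(w_i)$, an input to the original proof, then follows from Theorem 2.1 and the multivariate central limit theorem.

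## 4. Further details: The special construction

It remains to check that a special construction on $\mathbf F$ yields one on $\mathbf F\cup\mathbf E$. The argument is standard and does not involve the estimator. It uses three facts from van der Vaart and Wellner [(1996), Sections 1.3–1.5].

1. A sequence in $\ell^\infty(T)$ converges in law to a tight limit if and only if it is asymptotically tight and its finite-dimensional distributions converge.
2. A sequence of pairs is asymptotically tight if both component sequences are.
3. If $Y_n$ converges in law to $\mu$, and $B$ is a Borel set with $\mu(\partial B)=0$, then the inner probability of $\{Y_n\in B\}$ tends to $\mu(B)$.

A special construction on $\mathbf F$ makes $\mathbb X_n$ converge in law in $\ell^\infty(\mathbf F)$. Since $\mathbf E$ is a finite subset of $L_2(\bar F)$, facts 1 and 2 and the multivariate central limit theorem give convergence in $\ell^\infty(\mathbf F\cup\mathbf E)$. The limit is a tight, mean zero Gaussian law $\mu$ with covariance (2.4).

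Fix $0<\eta<1$. By tightness there are disjoint Borel sets $B_1,\dots,B_m$, each of positive measure, null boundary and diameter less than $\eta$, with $\sum_k\mu(B_k)>1-\eta$. By fact 3 and an auxiliary randomization, for large $n$ there are events $D_k\subset\{\mathbb X_n\in B_k\}$ of probability $(1-\eta)\mu(B_k)$.

On $D_k$, draw $\mathbb X$ from $\mu(\cdot\mid B_k)$. Off $\bigcup_kD_k$, draw it from the normalization of the measure $\mu-(1-\eta)\mu(\cdot\cap\bigcup_kB_k)$. Then $\mathbb X$ has law $\mu$, and

$$P^*\big(\|\mathbb X_n-\mathbb X\|_{\mathbf F\cup\mathbf E}>\eta\big)\le2\eta .$$

Letting $\eta$ decrease to zero slowly enough with $n$ gives the required construction. □
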